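\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\key}{\mathbf k}

\title{Sharp Critical Scaling of Inverse Temperature\\ for Fixed and Random Attention Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long-context attention needs an inverse temperature $\beta$ that separates the leading scores without driving the entropy to zero. Hayase and Karakida showed that, for a fixed row of $n$ scores, the right order of magnitude is the growth rate $\Lambda_n$ of its gap-counting function. We give the optimal form of their theorem. For every $n$ and every ratio $\beta/\Lambda_n$ we find the exact ranges of the top-two weight gap and of the entropy, and we characterize when $\Lambda_n$ also governs rank collapse. We then extend the theorem to temperatures chosen before the row is seen. For stationary log-concave scores, the mean counting function determines both the critical scale and the exact constant at which rank collapse ends. For a Gaussian query and unit keys whose convex hull has all edges comparable in length to the key separation, the critical scale is the Gaussian width divided by the squared separation. This formula gives $\sqrt{\log n}$, $n^{2/(d-1)}$ and every power $(\log n)^\xi$ with $\xi>1/2$.
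\end{abstract}

\section{Introduction}

A self-attention head \citep{vaswani} turns $n$ scores into weights by a softmax. As the context grows, a fixed inverse temperature tends to spread these weights thinly, while a rapidly growing one puts all the mass on one token. Long-context models therefore rescale their logits with $n$ \citep{yarn,ssmax}. Analyses of particular score models have produced the critical orders $\sqrt{\log n}$ \citep{gg}, $\log n$ \citep{chen} and $n^{2/(d-1)}$ \citep{bruno}. \citet{hk} found a model-free answer. Let $N_n(t)$ count the scores within $t$ of the maximum, and let $\Lambda_n$ be the least exponent with $N_n(t)\le e^{\Lambda_nt}$. Their main theorem says that the two largest weights merge when $\beta_n/\Lambda_n\to0$ and that the entropy vanishes when $\beta_n/\Lambda_n\to\infty$.

That theorem leaves three questions. First, it does not say what a row can look like at a given ratio $\beta/\Lambda_n$. Second, its subcritical conclusion is weaker than rank collapse, and the known condition for the stronger conclusion is only sufficient. Third, $\Lambda_n$ belongs to one realized row, whereas a temperature schedule has to serve all the rows that a head produces. It is not clear when such a schedule exists or how to compute it.

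This paper answers the first two questions for all rows. At $\beta=s\Lambda_n$ we determine the exact ranges of both observables (Theorem~\ref{thm:range}). In particular, the worst-case entropy is asymptotic to $(\log2)s2^{-s}$, where the earlier bound was $O(1/s)$. We also give a necessary and sufficient condition for $\Lambda_n$ to separate rank collapse from entropy collapse, and we locate the value of $s$ at which rank collapse ends (Theorem~\ref{thm:RE}).

For the third question we develop gap counting for random rows. For every log-concave score vector, $\Lambda_n$ is determined, up to a factor with universal tail bounds, by the identity of the winning token (Theorem~\ref{thm:winner}). If the law is also stationary, the critical scale, the rank-collapse criterion and the threshold constant can all be computed from $\EE N_n$ (Theorem~\ref{thm:mean}). For Gaussian queries we replace stationarity by a geometric condition and read the scale off the keys (Theorem~\ref{thm:keys}). Section~\ref{sec:check} gives motivating examples, Section~\ref{sec:det} treats fixed rows, and Section~\ref{sec:rand} treats random rows.

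\section{Preliminaries}

\subsection{Notation}

A row is a vector $z\in\R^n$, $n\ge2$, with a unique largest entry. For random rows, uniqueness is assumed almost surely. Limits are taken as $n\to\infty$ through any infinite set of lengths, and we omit the index $n$ when the length is fixed. The softmax weights are $p_j(\beta)=e^{\beta z_j}/\sum_ie^{\beta z_i}$. Sort the scores as $z_{(1)}>z_{(2)}\ge\dots\ge z_{(n)}$ and put
\[
 g_j:=z_{(1)}-z_{(j)},\qquad w_j:=e^{-\beta g_j},\qquad N(t):=\#\{j:g_j\le t\}.
\]
The partition function and the \emph{upper-tail accumulation scale} of \citet{hk} are
\begin{equation}\label{eq:Z}
 Z(\beta):=\sum_jw_j=\beta\int_0^\infty e^{-\beta t}N(t)\,dt,\qquad
 \Lambda:=\sup_{t>0}\frac{\log N(t)}t=\max_{2\le j\le n}\frac{\log j}{g_j}.
\end{equation}
The top-two weight gap is $D(\beta)=(1-w_2)/Z$. The entropy of the weights is $H(\beta)=\log Z+Z^{-1}\sum_j\beta g_jw_j$. Since $Z\ge1$ and $\log Z\le Z-1$,
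\begin{equation}\label{eq:H}
 \log Z\le H\le\sum_{j\ge2}(1+\beta g_j)e^{-\beta g_j}.
\end{equation}

We use the terminology of \citet{hk}. Along a schedule $(\beta_n)$, \emph{top-two collapse} means $D_n\to0$, \emph{entropy collapse} means $H_n\to0$, and \emph{rank collapse} means $\max_{i,j}|p_i-p_j|\to0$. The last maximum lies between $1/Z-1/n$ and $1/Z$, so rank collapse is equivalent to $Z_n\to\infty$. A positive sequence $(X_n)$ is a \emph{TE scale} if $\beta_n/X_n\to0$ implies top-two collapse and $\beta_n/X_n\to\infty$ implies entropy collapse. It is an \emph{RE scale} if, in addition, $\beta_n/X_n\to0$ implies rank collapse. For random rows, collapse is meant in probability and $X_n$, $\beta_n$ remain deterministic.

Two TE scales $X_n$ and $Y_n$ satisfy $X_n\asymp Y_n$, meaning that their ratio is bounded above and below. Otherwise $\beta_n=\sqrt{X_nY_n}$ would give both $D_n\to0$ and $H_n\to0$ on a subsequence, contrary to $D\ge2/Z-1\ge2e^{-H}-1$. We write $\sim$ when a ratio tends to one, and $\zeta$ for the Riemann zeta function.

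\subsection{Related work}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
At $\beta=s\Lambda_n$ & \citet{hk} & This paper\\
\midrule
Fixed $n$ and $s$ & upper bounds & exact ranges of $D$ and $H$\\
Largest $D$ as $s\to0$ & at most $2s/e$ & $\sim s(\log3)/3$\\
Largest $H$ as $s\to\infty$ & $O(1/s)$ & $\sim(\log2)s2^{-s}$\\
Existence of an RE scale & sufficient condition & necessary and sufficient condition\\
Random rows & scale depends on the row & deterministic scales (Theorems~\ref{thm:mean}, \ref{thm:keys})\\
\bottomrule
\end{tabular}
\caption{Comparison with Theorem 4.6 of \citet{hk}, its proof, and their Corollary 4.7.}
\label{tab:prior}
\end{table}

\emph{Gap counting.} The closest work is \citet{hk}; see Table~\ref{tab:prior}. They prove that $\Lambda_n$ is always a TE scale, and that it is an RE scale if $C_n:=\log N_n(\Delta_n)\to\infty$, where $\Delta_n$ is the largest maximizing $t$ in \eqref{eq:Z}. Their Appendix~D contains the criterion $Z_n\to\infty$ and a comparison of sorted weights with $1/j$, both of which we use. It also defines a resolved scale, related to our tail scales, which controls $\log Z_n$ up to an additive error $\log(1+\log n)$.

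\emph{Particular score models.} \citet{gg} treat tokens near a simplex through a mapping to the random energy model of \citet{derrida}. \citet{chen} prove a transition of order $\log n$ for simplex-like configurations. \citet{bruno} obtain limit laws for independent keys on a sphere of fixed dimension, with extensions to weak dependence. \citet{park} studies retrieval thresholds in a Gaussian model with correlated distractors. Within their models these works give finer information than we do. Our random-row results need no independence, mixing or limiting point process.

\emph{Gaussian and convex methods.} \citet{cr} estimate expected soft maxima of general Gaussian processes up to constant factors. Collapse instead depends on the spacings at the top of the row, which can be far smaller than the maximum. Anti-concentration bounds in terms of the expected maximum are given by \citet{cck} and, for differences of maxima, by \citet{bfs}. The first inequality of Theorem~\ref{thm:keys} is a counting analogue of these, and its proof ends with the Wills-functional bound discussed by \citet{vitale}. The use of Pr\'ekopa's theorem on the probability that one alternative wins, as in Lemma~\ref{lem:concave}, is familiar in discrete choice theory \citep{cn}.

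\section{A minimal check: $\Lambda_n$ does not settle the transition}\label{sec:check}

Consider three rows with $\Lambda_n=1$ and $n\ge3$, specified by their gaps for $j\ge2$.

The \emph{simplex row} has $g_j=\log n$. Here $Z_n(s)=1+(n-1)n^{-s}$, and the row passes directly from rank collapse to entropy collapse at $s=1$.

The \emph{linear row} has $g_j=(j-1)\log2$. Here $Z_n(s)\to(1-2^{-s})^{-1}$, so nothing collapses at a fixed $s$. Rank collapse does hold whenever $\beta_n\to0$.

The \emph{twin row}, a rescaled example of \citet{hk}, has $g_2=\log2$ and $g_j=(\log n)^2$ for $j\ge3$. Here $Z_n\to2$ along $\beta_n=(\log n)^{-1/2}$, so there is no RE scale. The linear and twin rows both have $C_n=\log2$. Thus $C_n$ cannot decide whether an RE scale exists.

Averaging over rows raises a separate difficulty. Let
\begin{equation}\label{eq:bad}
 z=(U,0,\dots,0),\qquad U\text{ uniform on }[0,1].
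\end{equation}
Then $\Lambda_n=(\log n)/U$, so the critical order is $\log n$. However, $\EE N_n(t)=1+(n-1)t$ for $t\le1$, and the least exponent bounding this mean is $n-1$. Some structure is needed before $N_n$ can be replaced by its mean.

\section{Deterministic theory}\label{sec:det}

Fixing $\beta/\Lambda$ places the sorted weights under a power law which they must touch. We first optimize the two observables under this constraint. We then ask how far down the ranking the weights stay close to the power law.

\subsection{Exact ranges of the collapse observables}

For a nonzero vector $x\ge0$, let $h(x)$ be the entropy of $x/\sum_jx_j$.

\begin{definition}[Extremal profiles]
Fix $n\ge2$ and $s>0$. For $2\le k\le n$, the \emph{flat profile} $f^{(k)}\in\R^n$ consists of a $1$, then $k-1$ copies of $k^{-s}$, then zeros. The \emph{clipped power law} $v$ has $v_1=1$ and $v_j=\min\{j^{-s},e^{-\mu}\}$ for $j\ge2$, where $\mu$ solves
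\begin{equation}\label{eq:mu}
 \mu=\sum_{j=2}^nj^{-s}(s\log j-\mu)_+.
\end{equation}
\end{definition}

The right side of \eqref{eq:mu} is continuous and nonincreasing in $\mu$, positive at $0$, and zero at $s\log n$. So there is exactly one solution, and $0<\mu<s\log n$.

\begin{theorem}\label{thm:range}
Every row of length $n$ satisfies, at $\beta=s\Lambda$,
\[
 \frac{1-2^{-s}}{\sum_{j=1}^nj^{-s}}\le D\le\max_{2\le k\le n}\frac{k^s-1}{k^s+k-1},
 \qquad
 \min_{2\le k\le n}h(f^{(k)})\le H\le h(v).
\]
For every $n$ and $s$, all four bounds are optimal, and each observable takes every value strictly between its bounds.
\end{theorem}

\begin{proof}
By \eqref{eq:Z}, the weight vectors that occur at $\beta=s\Lambda$ are exactly the positive nonincreasing $w$ with $w_1=1$, with $w_j\le j^{-s}$ for all $j$, and with $w_k=k^{-s}$ for some $k\ge2$. Call these vectors admissible. For such $w$ and $k$,
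\begin{equation}\label{eq:sandwich}
 f^{(k)}_j\le w_j\le j^{-s}\qquad(1\le j\le n).
\end{equation}
Since $D=(1-w_2)/\sum_jw_j$ decreases in each of $w_2,\dots,w_n$, both bounds on $D$ follow.

\textit{Largest entropy.} Put $V=\sum_jv_j$. For $j\ge2$ we have $-\log v_j=\mu+(s\log j-\mu)_+$. Gibbs' inequality with reference law $v/V$ gives
\[
 H\le\log V-\frac1Z\sum_jw_j\log v_j
 =\log V+\mu+\frac1Z\Bigl(-\mu+\sum_{j\ge2}w_j(s\log j-\mu)_+\Bigr)\le\log V+\mu,
\]
where the last step uses \eqref{eq:sandwich} and \eqref{eq:mu}. Both inequalities are equalities for $w=v$. Hence $H\le\log V+\mu=h(v)$.

\textit{Smallest entropy.} If $H\ge\log2$, then $H\ge h(f^{(2)})$. Suppose $H<\log2$, and set $c_j=-\log(w_j/Z)-H$. Then $\sum_jw_jc_j=0$. For $j\ge2$ we have $w_j/Z\le1/2$, so $c_j>0$. The vector $f=f^{(k)}$ in \eqref{eq:sandwich} has $f_1=w_1$ and $f\le w$, and therefore $\sum_jf_jc_j\le0$. Gibbs' inequality with reference law $w/Z$ now gives
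\[
 h(f)\le\frac{\sum_jf_j(H+c_j)}{\sum_jf_j}\le H.
\]

\textit{Optimality.} The vector $(j^{-s})_j$ is admissible. So is $v$, because $\mu<s\log n$ gives $v_n=n^{-s}$. Replacing the zeros of $f^{(k)}$ by any $\eps\in(0,n^{-s}]$ makes it admissible, so each flat profile is a limit of admissible vectors. Finally, the segment from an admissible vector to $(j^{-s})_j$ is admissible. The admissible set is thus connected, and the ranges of $D$ and $H$ are intervals.
\end{proof}

\begin{corollary}[Optimal rates]\label{cor:rates}
With suprema over all lengths and all rows at $\beta=s\Lambda$,
\[
 \sup D\sim\frac{\log3}{3}\,s\quad(s\to0),\qquad
 \sup H\sim(\log2)\,s\,2^{-s}\quad(s\to\infty).
\]
In particular, $(\Lambda_n)$ is a TE scale.
\end{corollary}

\begin{proof}
The ratio $(k^s-1)/\bigl(s(k^s+k-1)\bigr)$ tends to $(\log k)/k$ as $s\to0$. For $s\le1/2$ it is at most $k^{-1/2}\log k$, so the convergence is uniform in $k$. The largest limit occurs at $k=3$. For $s>1$, the bounds $V\le\zeta(s)$ and $\mu\le s\sum_jj^{-s}\log j$ give
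\[
 h(f^{(2)})\le\sup H\le\log\zeta(s)+s\sum_{j\ge2}j^{-s}\log j.
\]
Both ends are asymptotic to $(\log2)s2^{-s}$.
\end{proof}

\subsection{Tail scales and the rank-collapse threshold}

\begin{definition}[Tail scales]\label{def:tail}
For $2\le k\le n$ let
\[
 \Lambda_{n,k}:=\sup\Bigl\{\frac{\log N_n(t)}t:N_n(t)\ge k\Bigr\}=\max_{k\le j\le n}\frac{\log j}{g_{n,j}}.
\]
Put $\theta_k:=\liminf_n\Lambda_{n,k}/\Lambda_n$. These numbers are nonincreasing in $k$, and we write $\theta\in[0,1]$ for their limit.
\end{definition}

\begin{theorem}\label{thm:RE}
For every sequence of rows, the following hold.
\begin{enumerate}
\item[(a)] An RE scale exists if and only if $\theta_k>0$ for every $k$. In that case $(\Lambda_n)$ is one.
\item[(b)] Along $\beta_n=s\Lambda_n$, rank collapse holds if $0<s<\theta$ and fails if $s>\theta$.
\item[(c)] If $\Lambda_ng_{n,2}\to\infty$, then $\theta=1$ and entropy collapse holds along $s\Lambda_n$ for every $s>1$. Otherwise entropy collapse holds for no fixed $s$.
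\end{enumerate}
\end{theorem}

\begin{proof}
We use two implications:
\begin{align}
 \beta\le\sigma\Lambda_{n,k},\ \sigma<1&\quad\Longrightarrow\quad Z_n(\beta)\ge k^{1-\sigma},\label{eq:low}\\
 \beta\ge\sigma\Lambda_{n,k},\ \sigma>1&\quad\Longrightarrow\quad Z_n(\beta)\le k+\frac\sigma{\sigma-1}.\label{eq:high}
\end{align}
For the first, some $j\ge k$ has $w_j\ge j^{-\sigma}$, and $Z\ge jw_j$. For the second, $w_j\le j^{-\sigma}$ for all $j\ge k$.

\textit{Part (a).} Suppose that all $\theta_k>0$ and $\beta_n/\Lambda_n\to0$. For each $k$, \eqref{eq:low} eventually applies with $\sigma=1/2$, so $Z_n\to\infty$. Conversely, if an RE scale exists, uniqueness of TE scales shows that $\Lambda_n$ is one. If some $\theta_k$ were zero, then $\beta_n=2\Lambda_{n,k}$ would be $o(\Lambda_n)$ on a subsequence. Set $\beta_n=\Lambda_n/n$ at the other lengths. By \eqref{eq:high}, $Z_n\le k+2$ on the subsequence, a contradiction.

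\textit{Part (b).} If $s<\theta$, fix $\sigma\in(s/\theta,1)$. For every $k$, \eqref{eq:low} eventually applies. If $s>\theta$, choose $k$ and $\sigma>1$ with $\sigma\theta_k<s$. Then \eqref{eq:high} applies infinitely often.

\textit{Part (c).} If $\Lambda_ng_{n,2}\to\infty$, then $(\log j)/g_{n,j}=o(\Lambda_n)$ for each fixed $j\ge2$. So $\Lambda_{n,k}=\Lambda_n$ eventually, and $\theta=1$. At $\beta_n=s\Lambda_n$, each term of the sum in \eqref{eq:H} tends to zero and is at most $(1+s\log j)j^{-s}$. For $s>1$, dominated convergence gives $H_n\to0$. If instead $\Lambda_ng_{n,2}$ is bounded on a subsequence, then $H_n\ge\log(1+e^{-s\Lambda_ng_{n,2}})$ stays away from zero there.
\end{proof}

The earlier condition $C_n\to\infty$ forces $\theta_k=1$ for all $k$, so it covers only an extreme case of part~(a). The linear row has $\theta_k=(\log k)/((k-1)\log2)>0$ and $\theta=0$. The twin row has $\theta_3=0$. Any $\theta\in(0,1]$ is realized by $g_2=\log2$ and $g_j=\theta^{-1}\log j$ for $j\ge3$.

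\section{Theory for random rows}\label{sec:rand}

We now ask how much must be known about a random row in order to set its temperature. The classical tools used in this section are stated in Appendix~\ref{app:tools}.

\subsection{Log-concave rows and the winning token}

A random row is \emph{log-concave} if it has a log-concave density on some affine subspace. This class contains fixed rows and all Gaussian vectors. It also contains the scores $\langle q,\key_j\rangle+b_j$ of a log-concave query against arbitrary fixed keys and positional biases.

\begin{theorem}\label{thm:winner}
Let $z$ be a log-concave row with winning index $J$. There are deterministic numbers $\ell_1,\dots,\ell_n>0$ such that, for all $K\ge1$,
\[
 \PP(\Lambda>K\ell_J)\le\frac{\log2}K,\qquad
 \PP\Bigl(\Lambda<\frac{\ell_J}{3K}\Bigr)\le2^{-K}.
\]
Along a sequence of such rows, top-two collapse holds if $\beta_n/\ell_J\to0$ in probability, and entropy collapse holds if $\beta_n/\ell_J\to\infty$ in probability.
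\end{theorem}

\begin{proof}
The function $Z$ decreases strictly from $n$ to $1$, so there is a unique $T>0$ with $Z(1/T)=3/2$. By \eqref{eq:sandwich}, $Z(\Lambda)\ge3/2$ and $Z(3\Lambda)\le\zeta(3)<3/2$. Thus $\Lambda\le1/T\le3\Lambda$.

Fix $j$ with $\PP(J=j)>0$. The law of $z$ conditioned on the convex cone $\{J=j\}$ is log-concave. On this cone, for $x>0$,
\[
 T\ge x\quad\Longleftrightarrow\quad\sum_{i\ne j}x\,e^{(z_i-z_j)/x}\le\frac x2.
\]
The right side defines a convex set of pairs $(z,x)$, because $(a,x)\mapsto xe^{a/x}$ is convex. By \eqref{eq:prekopa}, $Q(x):=\PP(T\ge x\mid J=j)$ is log-concave. Since $Q(0+)=1$, we obtain $Q(Kx)\le Q(x)^K$.

Let $\tau$ be a conditional median of $T$ and set $\ell_j=1/\tau$. Taking $x=\tau/K$ gives $\PP(T<\tau/K\mid J=j)\le1-2^{-1/K}\le(\log2)/K$. Letting $x\downarrow\tau$ gives $\PP(T>K\tau\mid J=j)\le2^{-K}$. Together with $\Lambda\le1/T\le3\Lambda$, these prove the two bounds. The last assertion follows because Corollary~\ref{cor:rates} is uniform over rows.
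\end{proof}

\subsection{Stationary rows and the mean counting function}

A random row is \emph{stationary} if its law is invariant under a transitive group of coordinate permutations. Independent, identically distributed log-concave scores form a stationary log-concave row. So do the strongly dependent scores $\langle q,O^j\key\rangle$, where $q$ is standard Gaussian and $O$ is a rotation under which $\key$ has period $n$. The latter describe a repeated key under a periodic rotary embedding.

\begin{definition}[Mean scales]
Put $\bar N_n(t):=\EE N_n(t)$ and, for $2\le k<n$,
\[
 \bar\Lambda_n:=\sup_{t>0}\frac{\log\bar N_n(t)}t,\qquad
 \bar\Lambda_{n,k}:=\sup\Bigl\{\frac{\log\bar N_n(t)}t:\bar N_n(t)\ge k\Bigr\}.
\]
Let $\bar\theta_k:=\liminf_n\bar\Lambda_{n,k}/\bar\Lambda_n$ and $\bar\theta:=\lim_k\bar\theta_k$.
\end{definition}

An upper bound on $\bar N$ controls the entropy of any random row. Indeed, the sum in \eqref{eq:H} equals $\beta^2\int_0^\infty te^{-\beta t}(N(t)-1)\,dt$. Taking expectations, in a linear version of the supercritical estimate of \citet{hk}, gives
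\begin{equation}\label{eq:meanH}
 \bar N(t)\le e^{\lambda t}\text{ for all }t\ge0
 \quad\Longrightarrow\quad
 \EE H(s\lambda)\le\frac{2s-1}{(s-1)^2}\quad(s>1).
\end{equation}
The difficulty lies in the other direction, since a large mean may come from rare rows, as in \eqref{eq:bad}. The next two lemmas exclude this.

\begin{lemma}\label{lem:concave}
For a stationary log-concave row, $\log\bar N$ is continuous and concave on $[0,\infty)$, and $\bar\Lambda\in(0,\infty)$ is its right derivative at zero. Moreover, $\PP(g_2\ge t)\le e^{-\bar\Lambda t}$ for all $t>0$.
\end{lemma}

\begin{proof}
For real $t$ let $B_t:=\{y\in\R^n:y_i-y_1\le t\text{ for all }i\ne1\}$ and $G(t):=n\PP(z\in B_t)$. Since $\eps B_t+(1-\eps)B_{t'}\subseteq B_{\eps t+(1-\eps)t'}$, inequality \eqref{eq:prekopa} shows that $G$ is log-concave. By stationarity,
\[
 G(t)=\bar N(t)\quad(t\ge0),\qquad G(-t)=\PP(g_2\ge t)\quad(t>0).
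\]
The winner is unique, so $G(0)=1$ and $G$ is positive near zero. Hence $\log G$ is finite and concave on an open interval containing $[0,\infty)$. Its right derivative at zero is finite and equals $\sup_{t>0}t^{-1}\log G(t)=\bar\Lambda$. This number is positive because $G(t)\to n$ as $t\to\infty$. Concavity gives $\log G(t)\le\bar\Lambda t$ for every real $t$, and negative $t$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:transfer}
For a stationary log-concave row and all $\beta>0$, $t\ge0$, $L\ge1$ and $\eps\in(0,1)$,
\[
 \PP\bigl(Z(\eps\beta)\le L\bigr)^{\eps}\le L\Bigl(\frac{e^{\beta t}}{\bar N(t)}\Bigr)^{1-\eps}.
\]
\end{lemma}

\begin{proof}
Let $B_t$ be as above, and define
\[
 A:=\Bigl\{x:\sum_ie^{\eps\beta(x_i-x_1)}\le L\Bigr\},\qquad
 C:=\Bigl\{x:\sum_ie^{\beta(x_i-x_1)}\le Le^{(1-\eps)\beta t}\Bigr\}.
\]
Every $y\in B_t$ has $y_i-y_1\le t$ for all $i$, including $i=1$. Hence $\eps A+(1-\eps)B_t\subseteq C$. The set $C$ is the event that $p_1(\beta)\ge L^{-1}e^{-(1-\eps)\beta t}$, and stationarity gives $\EE p_1(\beta)=1/n$. By \eqref{eq:prekopa} and Markov's inequality,
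\[
 \bigl(n\PP(z\in A)\bigr)^\eps\,\bar N(t)^{1-\eps}\le n\PP(z\in C)\le Le^{(1-\eps)\beta t}.
\]
Finally, $Z(\eps\beta)\le L$ means that $p_j(\eps\beta)\ge1/L$ for some $j$. By stationarity and a union bound, this has probability at most $n\PP(z\in A)$.
\end{proof}

The bound contains no factor depending on $n$, and $\eps$ may be arbitrarily close to one. This is why the mean determines the threshold constant as well as the scale.

\begin{theorem}\label{thm:mean}
For every sequence of stationary log-concave rows, $(\bar\Lambda_n)$ is a TE scale. For every $n$, at $\beta=s\bar\Lambda_n$,
\[
 \EE D\le\frac s2,\qquad \frac{\log2}{1+s}\le\EE H\le\frac{2s-1}{(s-1)^2},
\]
where the last inequality requires $s>1$. Furthermore:
\begin{enumerate}
\item[(a)] An RE scale exists if and only if $\bar\theta_k>0$ for every $k$. In that case $(\bar\Lambda_n)$ is one.
\item[(b)] Along $\beta_n=s\bar\Lambda_n$, rank collapse holds if $0<s<\bar\theta$ and fails if $s>\bar\theta$.
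\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The TE scale.} By Lemma~\ref{lem:concave}, $g_2$ is stochastically dominated by an exponential variable of rate $\bar\Lambda$. Thus $\EE[\beta g_2]\le s$ and $\EE w_2\ge1/(1+s)$. Now use
\[
 D\le\frac{1-w_2}{1+w_2}=\tanh\frac{\beta g_2}2\le\frac{\beta g_2}2,\qquad
 H\ge\log(1+w_2)\ge w_2\log2.
\]
The upper bound on $\EE H$ is \eqref{eq:meanH}. Markov's inequality shows that $\bar\Lambda_n$ is a TE scale.

\textit{Rank collapse.} Suppose $\beta\le\sigma\bar\Lambda_{n,k}$ with $\sigma<1$, and put $\eps=\sqrt\sigma$. Let $t$ be the first point where $\bar N_n(t)=k$. Concavity gives $\bar\Lambda_{n,k}=(\log k)/t$, so $(\beta/\eps)t\le\eps\log k$. Lemma~\ref{lem:transfer}, applied with $\beta/\eps$ in place of $\beta$, yields
\begin{equation}\label{eq:rlow}
 \PP\bigl(Z_n(\beta)\le L\bigr)^\eps\le L\,k^{-(1-\eps)^2}.
\end{equation}
Suppose instead that $\beta\ge\sigma\bar\Lambda_{n,k}$ with $\sigma>1$. By definition, $\bar N_n(t)\le k+e^{\bar\Lambda_{n,k}t}$ for all $t\ge0$. Then \eqref{eq:Z} gives
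\begin{equation}\label{eq:rhigh}
 \EE Z_n(\beta)\le k+\frac\sigma{\sigma-1}.
\end{equation}

If, for one $\sigma<1$ and every $k$, \eqref{eq:rlow} eventually applies to $\beta_n$, then $Z_n\to\infty$ in probability: let $n\to\infty$ and then $k\to\infty$ at fixed $L$. If \eqref{eq:rhigh} applies infinitely often for some fixed $k$ and $\sigma$, rank collapse fails. These are the only uses of \eqref{eq:low} and \eqref{eq:high} in the proof of Theorem~\ref{thm:RE}(a) and (b). That proof therefore applies with $\bar\Lambda_n$, $\bar\Lambda_{n,k}$ and $\bar\theta_k$.
\end{proof}

Neither hypothesis can be dropped. The row \eqref{eq:bad} is log-concave, and a uniformly random permutation of it is stationary. In both cases $\bar\Lambda_n=n-1$ is not a TE scale.

The theorem also measures the effect of fixing the temperature in advance. At $\beta=s\Lambda_n$ the entropy is exponentially small in $s$. At $\beta=s\bar\Lambda_n$ its mean is of exact order $1/s$ for large $s$, in every stationary log-concave model. Since $H\ge w_2\log 2$ and $w_2\le1$, the proof also shows that entropy collapse fails at every fixed $s$. The abrupt transition of the simplex row is thus impossible in this class.

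\subsection{Reading the scale off the keys}

Let $\key_1,\dots,\key_n$ be distinct unit vectors in $\R^d$, let $q$ be standard Gaussian, and put $z_j=\langle q,\key_j\rangle$. Up to a constant factor, this describes a head with normalized keys and an independent Gaussian query matrix, conditionally on the input and the keys. The dimension may vary with $n$, and no symmetry is assumed.

\begin{definition}[Width, separation and edge length]
Let $\omega:=\EE\max_jz_j$ be the Gaussian width of the keys and let $r:=\min_{i\ne j}\|\key_i-\key_j\|$ be their separation. Let $R$ be the length of the longest edge of their convex hull. We also write $\omega_m:=\EE z_{(m)}$, so that $\omega_1=\omega$.
\end{definition}

\begin{theorem}\label{thm:keys}
For all $t\ge0$ and $1\le m<n$,
\begin{equation}\label{eq:keys}
 \bar N(t)\le\exp\Bigl(\frac{2\omega t}{r^2}\Bigr),\qquad
 \PP(g_{m+1}>t)\le m\exp\Bigl(-\frac{2\omega_mt}{m^2R^2}\Bigr).
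\end{equation}
For every sequence of configurations with $R=O(r)$, the sequence $\omega/r^2$ is an RE scale.
\end{theorem}

\begin{proof}
Replacing $q$ by $q+u\key_j$ adds $u\|\key_i-\key_j\|^2/2$ to $z_j-z_i$. For every real $u$ and every Borel set $A\subseteq\R^d$,
\begin{equation}\label{eq:shift}
 \PP(q+u\key_j\in A)=\EE\bigl[\one_A(q)\,e^{uz_j-u^2/2}\bigr],\qquad
 \EE e^{uz_{(m)}-u^2/2}\le e^{u\omega_m}.
\end{equation}
The identity is a change of variables. The inequality is Gaussian concentration, since $z_{(m)}$ is a $1$-Lipschitz function of $q$. The scores are almost surely distinct.

\textit{Counting bound.} Put $u=2t/r^2$, and let $A_j$ be the set of queries for which $j$ has the largest score. If $z_{(1)}-z_j\le t$, then $q+u\key_j\in A_j$. Summing \eqref{eq:shift} over $j$ gives $\bar N(t)\le\EE e^{uz_{(1)}-u^2/2}\le e^{u\omega}$.

\textit{Gap bound.} Put $u=2t/(m^2R^2)$. Now let $A_j$ be the set of queries for which at most $m$ indices, including $j$, score at least as high as $j$. We claim that if $j$ wins at $q$ and $g_{m+1}>t$, then $q':=q-u\key_j$ lies in $A_j$.

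Suppose not, and let $z'$ be the scores at $q'$. The set $\{i:z'_i\ge z'_j\}$ then has at least $m+1$ elements. Every key is a vertex of the convex hull, and this set is connected in the graph of the hull (Appendix~\ref{app:tools}). It therefore has a connected subset of size $m+1$ containing $j$. Every $i$ in that subset satisfies $\|\key_i-\key_j\|\le mR$, and hence
\[
 z_j-z_i=z'_j-z'_i+\frac u2\|\key_i-\key_j\|^2\le t.
\]
This gives $g_{m+1}\le t$, a contradiction. The claim and \eqref{eq:shift} yield
\[
 \PP(g_{m+1}>t)\le\sum_j\PP(q-u\key_j\in A_j)=\EE\sum_{i=1}^me^{-uz_{(i)}-u^2/2}\le me^{-u\omega_m}.
\]

\textit{Critical scale.} If $\beta_nr^2/\omega\to\infty$, the counting bound and \eqref{eq:meanH} give entropy collapse. For the other direction, Sudakov's inequality $\omega\ge cr\sqrt{\log n}$ and the hypothesis $R=O(r)$ give $R/\omega\to0$. Whenever $\omega_m>0$, integrating the gap bound gives
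\[
 \omega-\omega_{m+1}=\EE g_{m+1}\le\frac{m^3R^2}{2\omega_m}.
\]
By induction on $m$, we get $\omega_m\sim\omega$ and $\EE g_{m+1}=O(r^2/\omega)$ for every fixed $m$. If $\beta_nr^2/\omega\to0$, then $\beta_ng_m\to0$ in probability for every fixed $m$. Since $Z_n\ge me^{-\beta_ng_m}$, rank collapse follows.
\end{proof}

\paragraph{Separated keys.}
Suppose that all pairwise inner products are at most a fixed $\rho<1$. Then $\sqrt{2(1-\rho)}\le r\le R\le2$ and $\omega\asymp\sqrt{\log n}$, so $\sqrt{\log n}$ is an RE scale. The order found by \citet{gg} near a simplex thus holds for every such Gram matrix, however irregular or singular.

\paragraph{Binary keys.}
Take all $n=2^d$ vectors in $\{\pm d^{-1/2}\}^d$. Then $r=R=2/\sqrt d$ and $\omega=\sqrt{2d/\pi}$, so the RE scale is $(\log n)^{3/2}$.

\paragraph{Nets of the sphere.}
Let the keys form a maximal $\delta$-separated subset of $\mathbb S^{d-1}$, with $d\ge2$ and $\delta\le1/2$. Every unit vector is within $\delta$ of a key. Hence $(1-\delta^2/2)\EE\|q\|\le\omega\le\EE\|q\|$, and $\omega\asymp\sqrt d$. Each edge of the hull is exposed by a unit vector, whose nearest keys are the two endpoints. So $\delta\le r\le R\le2\delta$. Comparing volumes of caps gives $n^{1/(d-1)}\asymp1/\delta$ with absolute constants, and the RE scale is
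\[
 \sqrt d\,/\delta^2\asymp\sqrt d\;n^{2/(d-1)}.
\]
At fixed $d$ this is the order that \citet{bruno} found for independent keys.

Now fix $\xi>1/2$. For large $d$, the intermediate value theorem provides $\delta\le1/2$ with $\sqrt d/\delta^2=(d\log(1/\delta))^\xi$. These $\delta$ tend to zero as $d\to\infty$, so $\log n\sim d\log(1/\delta)$ and the scale is $(\log n)^\xi$. This includes the exponent $1$ of \citet{ssmax} and the exponent $2$ of \citet{yarn}. No exponent below $1/2$ occurs in the setting of Theorem~\ref{thm:keys}, since Sudakov's inequality and $r\le2$ give $\omega/r^2\ge(c/2)\sqrt{\log n}$.

\section{Discussion and Conclusion}

For a fixed row, Theorem~\ref{thm:range} states everything that $n$ and $\beta/\Lambda_n$ imply about each of the two collapse observables. Rank collapse depends on further information, and Theorem~\ref{thm:RE} identifies it as the tail scales $\Lambda_{n,k}$. For random rows, convexity reduces what must be known in order to set the temperature. The winning token suffices for log-concave rows, and the mean counting function suffices when they are also stationary. \citet{hk} ask for the critical scale to be derived from the model rather than from given scores. Theorem~\ref{thm:keys} does this for a head with a Gaussian query and evenly spread unit keys.

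\paragraph{Limitations and open problem.}
All statements concern one attention row, and rank collapse is meant coordinate-wise. We do not treat propagation through depth, and we make no claim that the scores of trained models are log-concave. The threshold results do not decide the boundary values $s=\theta$ and $s=\bar\theta$. When $R/r$ is unbounded, \eqref{eq:keys} remains valid but its two bounds no longer match. Theorem~\ref{thm:winner} still supplies a scale $\ell_j$ for each key, and it remains open to express $\ell_j$, up to constants, through the geometry of an arbitrary configuration.

\appendix
\section{Classical results used in the proofs}\label{app:tools}

\paragraph{Log-concave laws.}
Let $z$ have a log-concave density on an affine subspace and let $\eps\in(0,1)$. For Borel sets with $\eps A+(1-\eps)B\subseteq C$,
\begin{equation}\label{eq:prekopa}
 \PP(z\in C)\ge\PP(z\in A)^\eps\,\PP(z\in B)^{1-\eps}.
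\end{equation}
This class of laws is closed under affine maps and under conditioning on convex sets of positive probability \citep{prekopa,borell}.

\paragraph{Gaussian inequalities.}
If $q$ is standard Gaussian and $F$ is $1$-Lipschitz, then $\EE e^{u(F(q)-\EE F(q))}\le e^{u^2/2}$ for all real $u$. For $n$ unit vectors with separation $r$, the Gaussian width satisfies $cr\sqrt{\log n}\le\omega\le\sqrt{2\log n}$ with an absolute constant $c>0$. The lower bound is Sudakov's inequality. See \citet[Chapters 2, 5 and 13]{blm}.

\paragraph{Graphs of polytopes.}
Fix a polytope and a linear functional. Every vertex that does not maximize the functional has a neighbor with a larger value, and the graph of the maximizing face is connected \citep[Chapter 3]{ziegler}. Each vertex is therefore joined to that face by an increasing path. Consequently, the vertices whose value is at least a given level induce a connected subgraph.

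\end{document}
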